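# Minimax Rates of Robust Learning under Distributional Shifts: Separating DRO from Robust Satisficing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision trained in a source environment is judged by its excess loss in a shifted target environment. Distributionally Robust Optimization (DRO) and Robust Satisficing (RS) suggest two ways to control this error: a constant bound on a Wasserstein ball, or a bound that grows linearly with the shift. For convex Lipschitz losses we determine, up to a logarithmic factor, how many source samples are needed to learn the best guarantee of each kind. Let the decision have dimension $p$, and let the shift act along $q\le p$ known directions. Accuracy $\varepsilon$ takes
$$\min\{q/\varepsilon^4,\ p/\varepsilon^2\}\ \text{ samples for DRO},\qquad \min\{q/\varepsilon^3,\ \sqrt{pq}/\varepsilon^2\}\ \text{ samples for RS}.$$
There are three consequences. First, optimal target guarantees can be learned with no dependence on the decision dimension, the data dimension or the diameter of the support. Second, the dimension-free rates are $n^{-1/4}$ and $n^{-1/3}$, and no algorithm attains $n^{-1/2}$. Third, satisficing guarantees are polynomially easier to learn than ball guarantees when the shift has few directions. The two are equally hard when $q\ge p$.

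**Key words:** Distributional Shifts; Distributionally Robust Optimization; Robust Satisficing; Minimax Lower Bounds; Sample Compression

## 1. Introduction

Data-driven decisions are seldom used in the environment that produced the data. The relevant measure of quality is then the *target generalization error*: the expected loss under the target distribution, minus the smallest loss achievable there. DRO and RS are two standard responses to this difficulty. DRO protects against every target within a given radius of the source. RS fixes a tolerance and minimizes the *fragility*, the rate at which the guarantee deteriorates as the target moves away.

Li et al. (2026) bound the target generalization error of both methods. They also compare the bounds when the magnitude or the direction of the shift is known. Their work leads to three questions.

1. Their bounds contain terms that do not vanish with the sample size, including the unknown gap between the optimal source and target losses. Can one learn the *best* guarantee that the source distribution permits?
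2. Their statistical error depends on an entropy integral and on the diameter of the support. Convex problems without shift can be learned with neither dependence. Is the same true under shift?
3. A comparison of upper bounds cannot show that one kind of guarantee is harder to obtain than the other. Is there a real statistical difference, and how does it depend on the shift information?

We answer these questions for convex Lipschitz losses. On bounded domains this class includes the newsvendor, logistic, Huber and network lot-sizing losses.

Section 2 reviews related work, and Section 3 sets up the problem. Section 4 presents the learning rules and their bounds. Section 5 gives matching lower bounds and compares the two guarantees. Section 6 concludes. The proofs are in the appendix.

### 1.1. Our Methods and Contributions

We apply the DRO and RS principles to the target generalization error itself. Our benchmarks are the guarantees available to someone who knows the source distribution exactly. For DRO this is the smallest worst-case error $v_r$ on a ball of radius $r$. For RS it is the smallest fragility $\kappa_\tau$ at tolerance $\tau$. Define
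$$
\Psi_{\rm DRO}(n)=\min\Big\{r,\ \Big(\frac{rq}{n}\Big)^{1/4},\ \Big(\frac{rp}{n}\Big)^{1/2}\Big\},
$$
$$
\Psi_{\rm RS}(n)=\min\Big\{1,\ \Big(\frac qn\Big)^{1/3},\ \Big(\frac{\sqrt{pq}}{n}\Big)^{1/2},\ \Big(\frac pn\Big)^{1/2}\Big\}.
$$
Up to a logarithmic factor, the best accuracy achievable with $n$ samples is $n^{-1/2}+\Psi_{\rm DRO}(n)$ for DRO and $\Psi_{\rm RS}(n)$ for RS (Theorems 1–3). The lower bounds apply to every learning rule.

The main obstacle is that each target has its own optimal decision. The learner must therefore control a nonconvex maximization over competing decisions, and uniform convergence fails in high dimension. We replace each decision by a briefly described one that is almost as good at every admissible displacement of every sample point. One such replacement suffices for DRO. For RS we make replacements at all scales and average them. The amount by which the coarse decisions improve on the fine ones then pays for the variance between scales.

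## 2. Related Work

### 2.1. Statistical Guarantees for DRO and RS

Finite-sample analyses of Wasserstein DRO mostly concern the source loss (Mohajerin Esfahani and Kuhn 2018, Gao 2023) or the worst-case loss (Lee and Raginsky 2018). RS is due to Long et al. (2023), and its statistical study began with Li et al. (2024). The closest work is Li et al. (2026), from which we take the criterion and the question of partial shift information. Their entropy integral is of order $\sqrt p$ in general, and their bounds are linear in the diameter of the support.

Wang et al. (2025) show that the loss-based DRO and RS models have the same solution family in convex problems. Kurtz and van Parys (2026) prove a related equivalence. Our results show that the two kinds of guarantee, when imposed on the target error, have different sample complexities.

### 2.2. Minimax Regret under Distributional Shifts

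Worst-case target error is also called ex-ante regret. Agarwal and Zhang (2022) study it for reweightings of the source. Zhang et al. (2024) treat finitely many distributions that can each be sampled. Cho and Yang (2024) and Fiechtner and Blanchet (2025) study Wasserstein balls, and the penalized regret $T_k$ used below appears in the former's surrogate problem. Nietert and Kuhn (2026) obtain sharp population rates and finite-sample bounds for least-squares regression. To our knowledge, the minimax sample complexity for general convex losses was not known.

### 2.3. Stochastic Convex Optimization and Sample Compression

Without shift, convex Lipschitz problems are learnable at rate $n^{-1/2}$ in every dimension, although empirical risk minimization (ERM) can fail (Shalev-Shwartz et al. 2009, Feldman 2016). We borrow several tools from learning theory:

- The penalty function in our lower bounds is Feldman's.
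- The decomposition into a linear part and a Bregman remainder in Theorem 1 follows Carmon et al. (2024).
- Our compression step is the perceptron argument, which Zhang (2002) used to bound covering numbers.
- Generalization through compression goes back to Littlestone and Warmuth (1986). Montasser et al. (2019) applied it to a sample enlarged by its perturbations.

## 3. Preliminaries

### 3.1. Generalization Error under Distributional Shifts

We observe i.i.d. points $z_1,\dots,z_n$ from a source distribution $P_S$ on $\mathcal Z\subset\mathbb R^d$. Their empirical distribution is $\hat P_n$. The generalization error of a decision $x\in\mathcal X$ under a distribution $Q$ is
$$\mathcal R_Q(x)=\mathbb E_Q[f(x,z)]-\min_{y\in\mathcal X}\mathbb E_Q[f(y,z)].$$

**Assumption 1 (Regularity).**

(a) $\mathcal Z$ is compact, and $\mathcal X$ is a closed convex subset of the unit ball of $\mathbb R^p$.

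(b) $f(\cdot,z)$ is convex and 1-Lipschitz for every $z$.

(c) $f(x,\cdot)$ is 1-Lipschitz for every $x$.

Norms are Euclidean, and the unit constants are a choice of scale. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. All nets, subgradients and optimizers are chosen by fixed measurable selections.

### 3.2. Shift Information and Robust Guarantees

Directional information is a subspace $V\subseteq\mathbb R^d$ of dimension $q\ge1$ along which mass may move. Let
$$d_V(P,Q)=\inf\{\mathbb E\|z-z'\|:\ z\sim P,\ z'\sim Q,\ z'-z\in V\text{ a.s.}\}.$$
For $V=\mathbb R^d$ this is the type-I Wasserstein distance. For $q=1$ it describes shifts along one known direction, including mean shifts. Statements about all targets refer to those at finite distance. Define
$$
D_r(P,x)=\sup_{Q:\,d_V(P,Q)\le r}\mathcal R_Q(x),\qquad T_k(P,x)=\sup_Q\{\mathcal R_Q(x)-k\,d_V(P,Q)\}.
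$$

**The DRO guarantee.** For $r\in(0,1]$, let $v_r=\min_xD_r(P_S,x)$. A decision $\hat x$ meets the DRO guarantee with accuracy $\varepsilon$ if
$$\mathcal R_{P_T}(\hat x)\le v_r+\varepsilon\quad\text{whenever }d_V(P_S,P_T)\le r.\tag{1}$$

**The RS guarantee.** For $\tau\ge0$, let $\kappa_\tau=\min\{k\ge0:\min_xT_k(P_S,x)\le\tau\}$. This is at most 2, since $T_2(P,x)=\mathcal R_P(x)$. A decision $\hat x$ meets the RS guarantee with accuracy $\varepsilon$ if
$$\mathcal R_{P_T}(\hat x)\le(\tau+\varepsilon)+(\kappa_\tau+\varepsilon)\,d_V(P_S,P_T)\quad\text{for all }P_T.\tag{2}$$

### 3.3. Goal

A learning rule knows $\mathcal X,\mathcal Z,f,V$ and the hyperparameter, and it sees only the source sample. We seek the smallest $\varepsilon$ for which (1) or (2) can be met with high probability, on every problem and for every $P_S$.

## 4. Generalization Error Bounds under Distributional Shift

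Fix $\delta\in(0,1)$, and write
$$
\bar n=\frac{n}{\log(en)},\qquad \zeta=\sqrt{\frac{\log(e/\delta)}n},\qquad \Gamma(\gamma)=\min\Big\{p,\frac q{\gamma^2}\Big\}\log(en)+\log\frac1\delta .
$$
Both of our rules use the following operation. Let
$$F(z)=\{z'\in\mathcal Z: z'-z\in V,\ \|z'-z\|\le4n\}.$$
We say that $x$ **$\gamma$-dominates** $y$ at $z$ if $f(x,z')\le f(y,z')+\gamma$ for all $z'\in F(z)$. For each $z$, fix a $\frac1{4n}$-net $z^1,\dots,z^N$ of $F(z)$ with $N=(1+32n^2)^q$, allowing repetitions.

**Compression.** For $\gamma\in[1/n,1]$ and $y\in\mathcal X$, define $\mathsf C_\gamma(y)$ as follows.

- If $p\le q/\gamma^2$, return the point nearest to $y$ in a fixed $\gamma$-net of $\mathcal X$ of size at most $(3/\gamma)^p$.
- Otherwise, start from $x=\Pi(0)$, where $\Pi$ is the projection onto $\mathcal X$. While some pair $(i,j)$ satisfies $f(x,z_i^j)>f(y,z_i^j)+\gamma/2$, replace $x$ by $\Pi\big(x-\frac\gamma2\nabla f(x,z_i^j)\big)$. Return the final $x$.

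Here $\nabla f$ is a subgradient in $x$ of norm at most one. The *description* of the output is the net point or the list of pairs used. Every description, together with the sample points it refers to, determines a point of $\mathcal X$ without knowledge of $y$.

**Lemma 1.** *The point $\mathsf C_\gamma(y)$ $\gamma$-dominates $y$ at every sample point. There are at most $e^{C\Gamma(\gamma)}$ possible descriptions, and each refers to at most $4\Gamma(\gamma)$ sample points.*

### 4.1. Baseline: Ignoring the Shift

Averaged projected stochastic gradient descent satisfies $\mathcal R_{P_S}(\hat x_{\rm SGD})\le C\zeta$ with probability at least $1-\delta$ (Shalev-Shwartz et al. 2009). By Assumption 1(c), on the same event,
$$\mathcal R_{P_T}(\hat x_{\rm SGD})\le2\,d_V(P_S,P_T)+C\zeta\quad\text{for all }P_T.\tag{3}$$

### 4.2. Generalization Bound for the DRO Guarantee

Let $\gamma=\Psi_{\rm DRO}(\bar n)$. If $\gamma=r$, set $\hat x_{\rm DRO}=\hat x_{\rm SGD}$. Otherwise, let $\hat x$ minimize $D_r(\hat P_n,\cdot)$ and set $\hat x_{\rm DRO}=\mathsf C_\gamma(\hat x)$.

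**Theorem 1 (DRO, generalization upper bound).** *Under Assumption 1, with probability at least $1-\delta$, for all $P_T$,*
$$
\mathcal R_{P_T}(\hat x_{\rm DRO})\le\underbrace{v_r}_{\text{Best possible error}}+\underbrace{2\big(d_V(P_S,P_T)-r\big)_+}_{\text{Uncovered shift}}+\underbrace{C\big(\Psi_{\rm DRO}(\bar n)+\zeta\big)}_{\text{Statistical error}} .
$$

**Remark 1 (Why the empirical solution is modified).** If no two points of $\mathcal Z$ differ by a vector in $V$, then $\hat x$ is an ERM solution. Such a solution can have constant error for $n$ up to order $p$ (Feldman 2016).

### 4.3. Generalization Bound for the RS Guarantee

Put $\gamma_l=2^{-l}$ and $a_l=\sqrt{\Gamma(\gamma_l)/(\gamma_ln)}$ for $l\ge0$. Let $\ell$ be the first index with $a_\ell\ge1/4$. Set $w_l=a_l$ for $l<\ell$, and $w_\ell=1-\sum_{l<\ell}a_l$. The last weight is positive because $a_{l+1}\ge\sqrt2\,a_l$.

The *chain* of a decision $x$ and its *multiscale average* are
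$$x_\ell=\mathsf C_{\gamma_\ell}(x),\qquad x_l=\mathsf C_{\gamma_l}(x_{l+1})\ \ (l<\ell),\qquad \mathsf M(x)=\sum_{l=0}^\ell w_lx_l .$$
Let $\varepsilon_n=C_0(\Psi_{\rm RS}(\bar n)+\zeta)$ for a sufficiently large absolute constant $C_0$. Let $\mathcal K=\{1/n,2/n,\dots,2\}$, and let $(\hat x,\hat k)$ solve
$$\min\ k\quad\text{s.t.}\quad T_k(\hat P_n,x)\le\tau+\varepsilon_n,\quad x\in\mathcal X,\ k\in\mathcal K .$$
This problem is always feasible at $k=2$. Set $\hat x_{\rm RS}=\mathsf M(\hat x)$.

**Theorem 2 (RS, generalization upper bound).** *Under Assumption 1, with probability at least $1-\delta$, we have $\hat k\le\kappa_\tau+1/n$ and, for all $P_T$,*
$$
\mathcal R_{P_T}(\hat x_{\rm RS})\le\underbrace{\hat k\,d_V(P_S,P_T)}_{\text{Sensitivity to shift}}+\underbrace{\tau}_{\text{Tolerance}}+\underbrace{2\varepsilon_n}_{\text{Statistical error}} .
$$

**Remark 2 (An observable certificate).** Apart from the size of the shift, every term in this bound is known from the data. In particular, the optimal target loss does not appear.

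### 4.4. An Illustrating Example

Minimizing worst-case loss need not minimize worst-case regret (Agarwal and Zhang 2022). A small example shows that the usual loss-based methods can miss both benchmarks at every sample size.

Let $\mathcal X=[0,1]$, $\mathcal Z=\{-1,0,1\}$, $V=\mathbb R$ and $P_S=\delta_0$. For $0<\eta\le1/2$, set
$$f(x,-1)=1+\eta x,\qquad f(x,0)=\tfrac12+\eta x,\qquad f(x,1)=\tfrac12(1-x).$$
The worst-case loss at radius $r'$ is $\frac12+\eta x+\frac12\min\{r',1\}$. At a reference loss $\tau'\in[\frac12,1)$, the loss-based fragility of a feasible $x$ is $1-\tau'+\eta x$. Thus ERM, loss-based DRO and loss-based RS all return $x=0$.

Under the target $(1-r)\delta_0+r\delta_1$, this decision has error at least $r/2-\eta$. The decision $x=1$ has error at most $\eta$ under every target. Hence $v_r\le\eta$ and $\kappa_\eta=0$, where $\eta$ may be arbitrarily small.

## 5. Comparative Statics under Partial Shift Information

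The following theorem shows that both upper bounds are optimal up to the logarithm in $\bar n$.

**Theorem 3 (Minimax lower bounds).** *Let $n\ge1$ and $p\ge2$, and let $V\subseteq\mathbb R^d$ be any subspace of dimension $q\ge1$.*

*(a) For every $r\in(0,1]$ there is a problem satisfying Assumption 1 with the following property. For every learning rule, possibly randomized, there is a source distribution under which (1) fails with probability at least $1/4$ for*
$$\varepsilon=c\big(n^{-1/2}+\Psi_{\rm DRO}(n)\big).$$

*(b) For every $\tau\in(0,1/8]$, the same holds for (2) with $\varepsilon=c\,\tau\,\Psi_{\rm RS}(n)$.*

For fixed $r$ and $\tau$ in these ranges and small $\varepsilon$, Theorems 1–3 give the following sample complexities, up to logarithmic factors.

| Shift information | DRO guarantee | RS guarantee |
|---|---|---|
| One direction | $\min\{1/\varepsilon^4,\ p/\varepsilon^2\}$ | $\min\{1/\varepsilon^3,\ \sqrt p/\varepsilon^2\}$ |
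| $q\le p$ directions | $\min\{q/\varepsilon^4,\ p/\varepsilon^2\}$ | $\min\{q/\varepsilon^3,\ \sqrt{pq}/\varepsilon^2\}$ |
| $q\ge p$ directions | $p/\varepsilon^2$ | $p/\varepsilon^2$ |

These are worst cases over instance spaces. The hard instances can have constant diameter when $d$ is large. For small $d$ they have large diameter.

### 5.1. Scenario I: Shift with Unknown Direction

Here $q=d$, and $d_V$ is the ordinary Wasserstein distance. If $d\ge p$, both guarantees need order $p/\varepsilon^2$ samples, although $1/\varepsilon^2$ suffice without shift.

Knowing the magnitude $r$ is also of limited use in small samples. If $n\le\min\{d/r^3,\ p/r\}$, then $\Psi_{\rm DRO}(n)=r$. In this range the baseline (3), which ignores the shift, is minimax optimal up to a constant.

### 5.2. Scenario II: Shift with Known Direction

Here $q=1$. The amount of displacement may vary from point to point, so this model is broader than a single path of mean shifts. Both guarantees become learnable at a rate independent of $p$, but RS benefits more. At high accuracy, knowing the direction reduces its sample complexity from $p/\varepsilon^2$ to $\sqrt p/\varepsilon^2$. That of DRO stays at $p/\varepsilon^2$.

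**Remark 3 (Where the exponents come from).** For large $p$, the hard instances contain $e^{cq/\varepsilon^2}$ competing decisions. A suitable shift gives any one of them an advantage of order $\varepsilon$, and the learner must find the one that matters. Under a hard transport budget, the answer depends on estimating events of constant probability to within $\varepsilon$. This costs a factor $\varepsilon^{-2}$. Under a linear price for transport, the relevant events have probability of order $\varepsilon$, and the factor is $\varepsilon^{-1}$.

## 6. Conclusion

We have determined the sample complexity of optimal DRO and RS guarantees on the target generalization error, up to a logarithmic factor. The two guarantees have different minimax rates, and directional information is worth more to RS.

These results are statistical. Our rules solve empirical regret problems, and evaluating Wasserstein regret is NP-hard in general (Fiechtner and Blanchet 2025). Efficient rules for structured losses, and the exact logarithmic factors, remain open.

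## Appendix A. Proofs of Main Results

### A.1. Notation and Basic Facts

Write $P=P_S$, $\hat P=\hat P_n$, $Qh=\mathbb E_Q[h]$ and $f_x=f(x,\cdot)$. The function $f_x-f_y$ is 2-Lipschitz and bounded by 2 in absolute value. Therefore
$$0\le\mathcal R_Q(x)\le2,\qquad|\mathcal R_Q(x)-\mathcal R_{Q'}(x)|\le2d_V(Q,Q').\tag{4}$$
In the upper bounds we may thus assume $\zeta\le1$. Define
$$\phi_{x,y,k}(z)=\max_{z'\in\mathcal Z\cap(z+V)}\{f_x(z')-f_y(z')-k\|z'-z\|\}\in[-2,2].$$
This function is convex in $x$ and nonincreasing in $k$. It is at least $f_x-f_y$, with equality for $k\ge2$.

For any distribution $\mu$, moving each point to its maximizer shows that
$$\sup_Q\{Q(f_x-f_y)-kd_V(\mu,Q)\}=\mu\phi_{x,y,k}.$$
This yields the standard dual formulas (compare Blanchet and Murthy 2019):
$$T_k(\mu,x)=\max_y\mu\phi_{x,y,k},\tag{5}$$
$$\sup_{d_V(\mu,Q)\le r}Q(f_x-f_y)=\min_{0\le k\le2}\{kr+\mu\phi_{x,y,k}\}.\tag{6}$$
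In (6), the inequality "$\le$" is immediate. The left side is concave and nondecreasing in $r$, and taking $k$ to be a supergradient at $r>0$ gives equality. Values $k>2$ never improve on $k=2$.

For $k\ge1/n$, the maximum defining $\phi_{x,y,k}(z)$ is attained in $F(z)$. So if $x'$ $\gamma$-dominates $x$ at $z$, and $y'$ $\gamma'$-dominates $y$ at $z$, then
$$\phi_{x',y,k}(z)\le\phi_{x,y',k}(z)+\gamma+\gamma'.\tag{7}$$

**Lemma 2.** *Let $\Gamma\ge1$. Consider an indexed family of at most $e^{C\Gamma}$ functions $h:\mathcal Z\to[0,4]$, each determined by at most $C\Gamma$ sample points with prescribed indices. With probability at least $1-e^{-3\Gamma}$, for all $h$ in the family and all $\lambda\in(0,1]$,*
$$|(P-\hat P)h|\le\lambda\min\{Ph,\hat Ph\}+\frac{C'\Gamma}{\lambda n},$$
*where $C'$ depends only on $C$.*

*Proof.* Fix $h$ and condition on the points that determine it. In the average $\hat Ph$, replace those points by independent copies. This changes the average by at most $4C\Gamma/n$. The result is a mean of $n$ i.i.d. variables with variance at most $4Ph$. Bernstein's inequality and a union bound give
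$$|(P-\hat P)h|\le C_1\sqrt{\frac{\Gamma\,Ph}n}+\frac{C_1\Gamma}n\le\frac\lambda2Ph+\frac{C_2\Gamma}{\lambda n}.$$
Taking $\lambda=1$ gives $Ph\le2\hat Ph+2C_2\Gamma/n$, and the claim follows. ∎

### A.2. Proof of Lemma 1

The case of a net follows from Assumption 1(b) and $(3/\gamma)^p\le(3n)^p$.

In the other case, convexity gives $\langle\nabla f(x,z_i^j),x-y\rangle>\gamma/2$ at each update. Hence $\|x-y\|^2$ decreases by at least $\gamma^2/2-\gamma^2/4=\gamma^2/4$. It starts at no more than 1, so there are at most $4/\gamma^2$ updates. The number of lists is at most $(nN+1)^{4/\gamma^2}\le e^{C\Gamma(\gamma)}$.

At termination, $f_x-f_y\le\gamma/2$ on each net. Thus $f_x-f_y\le\gamma/2+1/(2n)\le\gamma$ on each $F(z_i)$. ∎

### A.3. Proof of Theorem 1

It suffices to prove
$$D_r(P,\hat x_{\rm DRO})\le v_r+C(\gamma+\zeta).$$
Indeed, a target at distance $\Delta>r$ is within $\Delta-r$ of the mixture $(1-r/\Delta)P+(r/\Delta)P_T$. This mixture lies in the ball, so (4) gives the remaining term.

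If $\gamma=r$, the claim follows from (3). Assume $\gamma<r$, and put $\Gamma=\Gamma(\gamma)$. The definition of $\gamma$ gives
$$r\min\{p,q/\gamma^2\}/\bar n\le\gamma^2.$$
In particular $\gamma\ge1/n$. With $\lambda=\min\{1,(\gamma+\zeta)/r\}$ we have $\lambda\ge\gamma/r$ and $\lambda\ge\zeta$. Therefore
$$\lambda r+\Gamma/(\lambda n)\le2(\gamma+\zeta).\tag{8}$$

**Step 1: Discretization.** Let $G(\mu;x,y)=\min_{k\in\mathcal K}\{kr+\mu\phi_{x,y,k}\}$. By (4), a decision $y$ that is optimal for a target within distance $r$ of $\mu$ satisfies $\mathcal R_\mu(y)\le2r$. Using (6) and rounding $k$ upward gives
$$D_r(\mu,x)\le\max_{y:\,\mathcal R_\mu(y)\le2r}G(\mu;x,y),\qquad \max_yG(\mu;x,y)\le D_r(\mu,x)+\frac1n.\tag{9}$$
Let $y(x)$ attain the first maximum for $\mu=P$, and let $x^*$ attain $v_r$. Let $Y$ consist of $x^*$, all points $x$ described at scale $\gamma$, and the corresponding points $y(x)$.

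**Step 2: Concentration.** Let $x_S$ minimize the source loss. Extend each $f(\cdot,z)$ to a convex 1-Lipschitz function on $\mathbb R^p$. The subdifferential of the expected loss is the expectation of the subdifferentials (Bertsekas 1973). So there are subgradients $\xi(z)\in\partial f(x_S,z)$ with $\|\xi\|\le1$ and $\langle P\xi,x-x_S\rangle\ge0$ on $\mathcal X$. Put
$$B_x=f_x-f_{x_S}-\langle\xi,x-x_S\rangle,\qquad\psi_{x,y,k}=\phi_{x,y,k}-(f_x-f_y).$$
Both functions take values in $[0,4]$, and
$$\phi_{x,y,k}=\langle\xi,x-y\rangle+B_x-B_y+\psi_{x,y,k}.\tag{10}$$
Apply Lemma 2 to all $B_x$ and $\psi_{x,y,k}$ with $x,y\in Y$ and $k\in\mathcal K$. The bounded-difference inequality also gives $\|(P-\hat P)\xi\|\le C\zeta$. These conclusions hold together with probability at least $1-\delta$.

Call $x\in Y$ *good* if $\min\{\mathcal R_P(x),\mathcal R_{\hat P}(x)\}\le3r$. We have $PB_x\le\mathcal R_P(x)$ and $\hat PB_x\le\mathcal R_{\hat P}(x)+C\zeta$. By (8), every good $x$ therefore satisfies $|(P-\hat P)B_x|\le C(\gamma+\zeta)$.

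Let $\nu\in\{P,\hat P\}$, and let $k$ attain $G(\nu;x,y)$. Comparison with $k=2$ shows that $\nu\psi_{x,y,k}\le2r$. For this $k$, then, $|(P-\hat P)\psi_{x,y,k}|\le C(\gamma+\zeta)$. Using (10) with both choices of $\nu$, we obtain
$$|G(P;x,y)-G(\hat P;x,y)|\le C(\gamma+\zeta)\quad\text{for all good }x,y.\tag{11}$$

**Step 3: Conclusion.** By (4), $\mathcal R_P(x^*)\le v_r\le2r$, and likewise $\mathcal R_{\hat P}(\hat x)\le2r$. Compression increases $\mathcal R_{\hat P}$ by at most $\gamma\le r$. Hence $x^*$, $\tilde x=\mathsf C_\gamma(\hat x)$ and $y(\tilde x)$ are good. By (9), (11) and (7),
$$D_r(P,\tilde x)\le G(\hat P;\tilde x,y(\tilde x))+C(\gamma+\zeta)\le D_r(\hat P,\hat x)+C(\gamma+\zeta).$$
Next let $y$ attain the first maximum in (9) for $(\hat P,x^*)$. Then $y'=\mathsf C_\gamma(y)$ is good, and the same three facts give
$$D_r(\hat P,\hat x)\le D_r(\hat P,x^*)\le G(\hat P;x^*,y')+\gamma\le v_r+C(\gamma+\zeta).$$
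Combining the last two displays completes the proof. ∎

### A.4. Proof of Theorem 2

If $\ell=0$, then $\Gamma(1)\ge n/16$. In this case $\varepsilon_n\ge2$ for large $C_0$, so $\hat k=1/n$ and the theorem is trivial.

Assume $\ell\ge1$, and write $\Gamma_l=\Gamma(\gamma_l)$. Since $\Gamma_{l+1}\le4\Gamma_l$, we have $a_\ell\le2\sqrt2\,a_{\ell-1}<1$. In particular $\gamma_\ell\ge1/n$.

**Step 1: The total error.** Let $S=\sum_{l\le\ell}a_l\gamma_l$. The definitions give
$$\sum_{l\le\ell}w_l\gamma_l\le4S,\qquad\sum_{l<\ell}\frac{\Gamma_{l+1}}{w_ln}\le4S,\qquad\sum_{l\le\ell}\frac{\Gamma_l}n\le S.\tag{12}$$
Because $a_l\le1$, we also have
$$a_l\gamma_l\le\min\Big\{\gamma_l,\ \sqrt{\gamma_lp/\bar n},\ \sqrt{q/(\gamma_l\bar n)}\Big\}+\sqrt{\gamma_l}\,\zeta .$$
The first two entries of the minimum sum to at most $2$ and $C\sqrt{p/\bar n}$ respectively. Splitting the sum at $\gamma_l=(q/\bar n)^{1/3}$ bounds it by $C(q/\bar n)^{1/3}$. Splitting it at $\gamma_l=\sqrt{q/p}$ bounds it by $C(\sqrt{pq}/\bar n)^{1/2}$. Thus
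$$S\le C(\Psi_{\rm RS}(\bar n)+\zeta).$$

**Step 2: A chaining inequality.** Fix $x^*$ with $T_{\kappa_\tau}(P,x^*)\le\tau$. Consider any $k\in\mathcal K$ and any points $x_l,y_l$, $0\le l\le\ell$, each described at scale $\gamma_l$ or equal to $x^*$. Put
$$h_l=\phi_{x_l,y_l,k},\qquad h_{\ell+1}=h_\ell,\qquad g_l=h_{l+1}-h_l.$$
Apply Lemma 2 to the following families.

- All functions $h_0+2$, with $\Gamma=\Gamma_0$ and $\lambda=a_0$.
- For each $l<\ell$, all positive and negative parts $g_l^+,g_l^-$, with $\Gamma=\Gamma_{l+1}$ and $\lambda=w_l$.

Let $(\mu,\nu)$ be $(P,\hat P)$ or $(\hat P,P)$. We have $\sum_lw_lh_l=h_0+\sum_{l<\ell}(\sum_{j>l}w_j)g_l$, and the coefficients lie in $[0,1]$. So (12) yields
$$
\sum_lw_l(\mu-\nu)h_l\le|(\mu-\nu)h_0|+\sum_{l<\ell}|(\mu-\nu)g_l|\le\sum_{l<\ell}w_l(\nu g_l^++\mu g_l^-)+CS .
$$
Now $h_l-g_l^-=\min\{h_l,h_{l+1}\}$ and $h_l+g_l^+=\max\{h_l,h_{l+1}\}$. Rearranging gives
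$$\sum_lw_l\,\mu\min\{h_l,h_{l+1}\}\le\sum_lw_l\,\nu\max\{h_l,h_{l+1}\}+CS.\tag{13}$$

**Step 3: Domination holds outside the sample.** Let $y(x,k)$ maximize $P\phi_{x,y,k}$ over $y$. For described points $x_l,y_l$ and $k\in\mathcal K$, consider three conditions at a point $z$:

1. $y_l$ $\gamma_l$-dominates $y_{l+1}$ for all $l<\ell$;
2. $x_l$ $\gamma_l$-dominates $x_{l+1}$ for all $l<\ell$;
3. $y_\ell$ $\gamma_\ell$-dominates $y(\sum_lw_lx_l,k)$.

The set on which each condition fails is determined by $k$, the descriptions, and the sample points they refer to. Apply Lemma 2 to the indicators of these sets, with $\Gamma=\sum_l\Gamma_l$ and $\lambda=1$. By (12), a condition that holds at every sample point fails on a set of $P$-probability at most $CS$.

We have used Lemma 2 a total of $\ell+2\le2+\log_2n$ times. Each use fails with probability at most $\delta/(en)^3$. All conclusions therefore hold together with probability at least $1-\delta$.

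**Step 4: The population solution is empirically feasible.** Fix $k\in\mathcal K$ and $y\in\mathcal X$. Let $(y_l)$ be the chain of $y$, and take $x_l=x^*$ for all $l$.

Domination slacks add along a chain, so $y_l$ $2\gamma_l$-dominates $y$ on the sample. By (7), on the sample,
$$\phi_{x^*,y,k}\le\min\{h_l,h_{l+1}\}+2\gamma_l.$$
Wherever condition 1 holds, $\max\{h_l,h_{l+1}\}\le h_l+\gamma_l$. Using (13) with $(\mu,\nu)=(\hat P,P)$, together with (12) and Step 3, gives
$$\hat P\phi_{x^*,y,k}\le\sum_lw_lPh_l+CS.$$
By (5),
$$T_k(\hat P,x^*)\le T_k(P,x^*)+CS\quad\text{for all }k\in\mathcal K.\tag{14}$$

**Step 5: Multiscale averages generalize.** Fix any $x\in\mathcal X$ and $k\in\mathcal K$. Let $(x_l)$ be the chain of $x$, and let $(y_l)$ be the chain of $y=y(\mathsf M(x),k)$. Conditions 1–3 hold on the sample. By (7),
$$
\begin{aligned}
\max\{h_l,h_{l+1}\}&\le\phi_{x,y_l,k}+2\gamma_l&&\text{on the sample},\\
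\phi_{x_l,y,k}&\le\min\{h_l,h_{l+1}\}+2\gamma_l&&\text{wherever conditions 1–3 hold}.
\end{aligned}
$$
Use the convexity of $\phi$ in $x$, Step 3, and (13) with $(\mu,\nu)=(P,\hat P)$. This gives
$$
T_k(P,\mathsf M(x))\le\sum_lw_lP\phi_{x_l,y,k}\le\sum_lw_l\hat P\phi_{x,y_l,k}+CS\le T_k(\hat P,x)+CS.\tag{15}
$$

Choose $C_0$ so that the error terms in (14) and (15) are at most $\varepsilon_n$. By (14), $x^*$ is feasible at the smallest grid point $k\ge\kappa_\tau$. Hence $\hat k\le\kappa_\tau+1/n$. By (15), $T_{\hat k}(P,\hat x_{\rm RS})\le\tau+2\varepsilon_n$, which is the stated bound. ∎

### A.5. Proof of Theorem 3

We construct problems in which the radius of $\mathcal X$ and the Lipschitz constant in $x$ are at most $\sqrt2$. Dividing $x$ by $\sqrt2$ and $f$ by 2 restores Assumption 1 and halves all errors, tolerances and fragilities. In part (b) we therefore treat $\tau\le1/4$. In part (a) we may assume $r\le1/4$, since dilating $\mathcal Z$ by a factor of 4 multiplies the radius by 4 and preserves Assumption 1.

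#### The common construction

Let $q'=\min\{q,p-1\}$. Identify $\mathbb R^{q'}$ with a subspace of $V$, and fix a unit vector $e\in V$. For an integer $1\le m\le(p-1)/q'$ to be chosen, put $b=mq'$ and $\rho=m^{-1/2}$.

Let $\mathcal A\subset\{\pm b^{-1/2}\}^b$ be a maximal set such that $\mathcal A=-\mathcal A$ and distinct elements have inner product at most $1/2$. Every vertex of the cube then has inner product above $1/2$ with some element of $\mathcal A$. Hoeffding's inequality therefore gives $|\mathcal A|\ge e^{b/8}$.

Decisions are pairs $(u,s)\in\operatorname{conv}(\mathcal A)\times[-1,1]$. Split $u$ into blocks $u^1,\dots,u^m\in\mathbb R^{q'}$. Each block has norm at most $\rho$. For $\omega\in\{\pm1\}^{\mathcal A}$, define the convex 1-Lipschitz penalty
$$\pi_\omega(u)=\max_{A:\,\omega_A=-1}\big(\langle u,A\rangle-\tfrac12\big)_+,$$
with an empty maximum equal to 0. For $A\in\mathcal A$ we have $\pi_\omega(A)=\frac12\mathbf 1\{\omega_A=-1\}$.

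The space $\mathcal Z$ is a finite union of clusters. Each cluster lies within distance 1 of a *site*, and sites are at least 40 apart. For $A\in\mathcal A$, the source distribution $P_A$ is supported on sites as follows. The parameters $g,\alpha>0$ and $\theta\in[0,1]$ are set below.

- **Steering sites** $o_1,\dots,o_m$ have mass $g\rho$ each. The cluster of $o_i$ is $\{o_i+w:w\in\mathbb R^{q'},\|w\|\le\rho\}$, and the loss at $o_i+w$ is $-\langle u^i,w\rangle/\rho$.
- **Labelled sites** $o_\omega$ have mass $\alpha(1+\theta\omega_A)2^{-|\mathcal A|}$. Their clusters differ between the two parts of the proof.
- **An idle site** with zero loss carries the remaining mass.

All losses will lie in $[-1,1]$ and be 1-Lipschitz in $z$ on each cluster, hence on $\mathcal Z$. For $k\ge1/8$, leaving a cluster costs more than 4. So the maximum defining $\phi$ stays within the cluster.

Fix $t\in(0,1/32]$. Put $\bar t=t-t^2/2\ge t/2$ and $x_A=(tA,0)$. Note that $\pi_\omega(tA)=0$.

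For a competitor $y=(u,s)$, let $A'\in\mathcal A$ maximize $\langle u,\cdot\rangle$, and let $a=\langle u,A'\rangle\in[0,1]$. Since $u\in\operatorname{conv}(\mathcal A)$, we have $\|u\|^2\le a$. Put $\sigma_i=\|u^i-tA^i\|/\rho$. For $k\in[1/8,1/2]$, the steering sites contribute to $P_A\phi_{x_A,y,k}$ the amount
$$
\frac gm\sum_i(\sigma_i-k)_+\le g\Big(\frac{1+\|u-tA\|^2}2-k\Big)\le g\Big(1-\bar t-k-\frac{1-a}4+2t\,\mathbf 1\{A'\ne A\}\Big).\tag{16}
$$
The first inequality uses $(\sigma-k)_+\le(1+\sigma^2)/2-k$. For the second, note that
$$\frac{1+\|u-tA\|^2}2\le1-\bar t-\frac{1-a}2+t(1-\langle u,A\rangle).$$
The last term is at most $2t$, and it equals $t(1-a)$ when $A'=A$.

To *steer toward $A$* means to move each $o_i$ to $o_i+A^i$. This has transport cost $g$. The steering clusters then contribute $-g\langle u,A\rangle$ to the expected loss.

**Lemma 3.** *There is an absolute constant $c_0>0$ such that the following holds whenever $n\alpha\theta^2\le c_0b$. For every rule with output $(\hat u,\hat s)$, some $A\in\mathcal A$ satisfies $P_A^n(\langle\hat u,A\rangle\le0)\ge1/4$.*

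*Proof.* Let $P_0$ be the distribution with $\theta=0$. The likelihood ratio of $P_A^n$ to $P_0^n$ is $L_A=\prod_i(1+\theta\omega_{i,A})$, where the product runs over observations at labelled sites. Under $P_0$, given which observations are labelled, the $L_A$ are independent with mean 1. For $c_0\le1/16$,
$$\mathbb E_0(L_A-1)^2=(1+\alpha\theta^2)^n-1\le c_0b\,e^{b/16}.$$

Let $\mathcal S$ be the family of sets $\{A\in\mathcal A:\langle u,A\rangle>0\}$. By symmetry, each contains at most half of $\mathcal A$. By Sauer's lemma, $|\mathcal S|\le(2^b+1)^b\le e^{2b^2}$. Conditional symmetrization, Massart's finite-class lemma and Jensen's inequality give
$$
\begin{aligned}
\frac1{|\mathcal A|}\sum_AP_A^n(\langle\hat u,A\rangle>0)
&\le\frac12+\frac1{|\mathcal A|}\,\mathbb E_0\max_{U\in\mathcal S}\sum_{A\in U}(L_A-1)\\
&\le\frac12+2\sqrt{\frac{2\log|\mathcal S|\cdot c_0b\,e^{b/16}}{|\mathcal A|}}
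\le\frac12+4\sqrt{c_0b^3e^{-b/16}} .
\end{aligned}
$$
For small $c_0$, this is at most $3/4$ for every $b\ge1$. ∎

#### Part (a): the DRO guarantee

The cluster of $o_\omega$ is $\{o_\omega,o_\omega\pm e\}$. The loss is 0 at $o_\omega$ and $\pm s/4+\pi_\omega(u)$ at $o_\omega\pm e$. Set
$$g=\tfrac12\min\{r,\rho\},\qquad r'=r-g,\qquad\alpha=2(r'-16gt),\qquad\theta=32gt/\alpha .$$
Then $\alpha\in[r/2,2r]$, $\theta\le1$, and the steering mass is at most $1/2$. So $P_A$ is well defined. Under $P_A$, the sites with $\omega_A=1$ have mass $r'$. For $A'\ne A$, the sites with $\omega_{A'}=1$ have mass $r'-16gt$.

We claim that under $P_A$,
$$v_r\le D_r(P_A,x_A)\le g(1-\bar t)+r'/4.\tag{17}$$
By (6), it suffices to bound $kr+P_A\phi_{x_A,y,k}$ for one $k$ depending on $y$. At labelled sites, $\phi_{x_A,y,k}(o_\omega)\le(1/4-\pi_\omega(u)-k)_+$. There are two cases.

- *Case $A'=A$ or $a\le3/4$.* Take $k=1/4$. Labelled sites contribute nothing. By (16) and $2t\le1/16$, the total is at most $r/4+g(3/4-\bar t)$.
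- *Case $A'\ne A$ and $a>3/4$.* Take $k=1/8$. Sites with $\omega_{A'}=-1$ have $\pi_\omega(u)>1/4$ and contribute nothing. The total is at most $r/8+g(7/8-\bar t+2t)+(r'-16gt)/8$.

Both totals equal the right side of (17).

Now consider any decision $(u,s)$ with $\langle u,A\rangle\le0$, and choose the sign for which $\pm s\ge0$. Form $P_T$ by steering toward $A$ and moving every $o_\omega$ with $\omega_A=1$ to $o_\omega\pm e$. The transport cost is $g+r'=r$. Comparison with the decision $(A,\mp1)$ gives
$$\mathcal R_{P_T}(u,s)\ge g+r'/4\ge v_r+g\bar t .$$

We have $\alpha\theta^2\le2048g^2t^2/r$. Lemma 3 therefore applies with $t=c\min\{1,g^{-1}\sqrt{rb/n}\}$. For some $A$, with probability at least $1/4$, the rule misses $v_r$ by at least
$$g\bar t\ge c\min\{r,\ m^{-1/2},\ \sqrt{rmq'/n}\}.$$
Take $m=\max\{1,\lfloor m_0\rfloor\}$ with $m_0=\min\{(p-1)/q',\sqrt{n/(rq')}\}$. The bound is then at least
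$$c\min\{r,(rq'/n)^{1/4},\sqrt{rp/n}\}\ge c\,\Psi_{\rm DRO}(n).$$
The last step uses $q'\ge\min\{p,q\}/2$ and the fact that $\Psi_{\rm DRO}$ is constant in $q$ for $q\ge p$.

For the term $n^{-1/2}$, take two points at a large distance $\Delta$, with losses $s$ and $-s$. Give them masses $(1\pm\eta)/2$, where $\eta=c/\sqrt n$. For small $c$, the two sample laws are within total variation $1/2$. Under one of them, the rule has $\mathcal R_{P_S}\ge\eta$ with probability at least $1/4$. Meanwhile $v_r\le4r/\Delta<\eta/2$ for large $\Delta$. Using the harder of the two problems proves (a).

#### Part (b): the RS guarantee

Now the cluster of $o_\omega$ is the single point $o_\omega$, with loss $\pi_\omega(u)$. Add one more site $o_0$ of mass $\beta$. Its cluster is $\{o_0,o_0\pm e\}$, with loss 0 at $o_0$ and $\pm s$ at $o_0\pm e$. Set
$$g=\tau\rho,\qquad\alpha=g/2,\qquad\theta=16t,\qquad\alpha_-=\alpha(1-\theta)/2,$$
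and define $\beta$ by
$$g(3/4-\bar t)-\alpha_-/2+3\beta/4=\tau.\tag{18}$$
Then $\beta\in[0,4\tau/3]$, and $\beta$ does not depend on $A$. The total mass used is at most $\tau+\tau/2+4\tau/3<1$.

Under $P_A$, the sites with $\omega_{A'}=-1$ have mass $\alpha'=\alpha_-+4gt\,\mathbf 1\{A'\ne A\}\le g/4$. The labelled sites therefore contribute to $P_A\phi_{x_A,y,1/4}$ at most
$$-\alpha'\big(a-\tfrac12\big)\le-\frac{\alpha_-}2-2gt\,\mathbf 1\{A'\ne A\}+\frac{g(1-a)}4 .$$
The site $o_0$ contributes at most $3\beta/4$. Adding (16) and using (18) gives $T_{1/4}(P_A,x_A)\le\tau$. Hence $\kappa_\tau\le1/4$.

Consider any $(u,s)$ with $\langle u,A\rangle\le0$, and choose the sign for which $\pm s\ge0$. Form $P_T$ by steering toward $A$ and moving $o_0$ to $o_0\pm e$. Then $d_V(P_A,P_T)\le g+\beta\le1$. Comparison with $(A,\mp1)$, together with (18), gives
$$\mathcal R_{P_T}(u,s)\ge g-\frac{\alpha_-}2+\beta=\tau+\frac{g+\beta}4+g\bar t\ \ge\ \tau+\kappa_\tau\,d_V(P_A,P_T)+g\bar t .$$
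Thus (2) fails for every $\varepsilon<g\bar t/2$.

Here $\alpha\theta^2=128gt^2$, so Lemma 3 applies with $t=c\min\{1,\sqrt{b/(gn)}\}$. This gives
$$g\bar t\ge c\,\tau\min\big\{m^{-1/2},\ (q'\sqrt m/n)^{1/2}\big\}.$$
Take $m=\max\{1,\lfloor m_0\rfloor\}$ with $m_0=\min\{(p-1)/q',(n/q')^{2/3}\}$. The bound is then at least
$$c\,\tau\min\big\{1,\ (q'/n)^{1/3},\ (\sqrt{pq'}/n)^{1/2}\big\}\ge c\,\tau\,\Psi_{\rm RS}(n),$$
because $\Psi_{\rm RS}$ is also constant in $q$ for $q\ge p$. This proves (b). ∎
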